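# A SHORT PROOF OF MOORE'S SADDLE POINT THEOREM IN CONCAVE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION, NOTATION

Kuhn and Tucker [8] characterized the solutions of concave programs as saddle points of a Lagrangian. Slater [11] and Uzawa [12] dispensed with differentiability, and Hurwicz [7] admitted constraints ordered by cones. The principal result of Moore [9, Theorem 3] covers a vector-valued objective subject to two cone constraints: a concave one satisfying a Slater condition, and an affine one of full row rank, whose cone may have empty interior.

The usual proof of such a result has two stages (see [9], [12], or, for a scalar objective, [5, §5.3.2]). A theorem on the separation of non-closed convex sets supplies a multiplier which may be degenerate, and a second argument then excludes degeneracy. One may instead take a supergradient of the optimal value function [10], which again calls on a support theorem. Basu, Martin and Ryan [2, Theorem 5.2] avoid separation, for a scalar objective and inequality constraints, by first developing Fourier-Motzkin elimination for semi-infinite linear programs. The elementary proofs in [3] and [6] require derivatives.

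This note has two aims:

1.) To prove Moore's theorem in a single stage, quoting no result of convex analysis (Sec. II). We give weight one to a suitable component of the objective, and obtain each later multiplier from a supremum of ratios. The multiplier is therefore non-degenerate from the start.

2.) To explain the part which the constraint qualification plays in this construction, and to compare the construction with the usual proof (Sec. III).

Moore introduces his rank hypothesis as involving no loss of generality. We retain it, and show in the Appendix that for general cones the theorem is false without it.

The ingredients of the proof are old. The set $A$ below is a translate of the one which Moore adapted from Hurwicz and Uzawa. Lemma 1 is the one-dimensional step of the Helly-Hahn-Banach extension argument [1], and also of Fourier's elimination method as used in [2]. Weitzman [13] proves the supporting hyperplane theorem by induction, and a choice of starting index resembling ours occurs in Blot's treatment of the differentiable case [4]. What we add is an arrangement of the coordinates in which the two clauses of Moore's constraint qualification directly furnish the hypothesis of the one-dimensional step.

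We keep Moore's notation. $E_n$ is Euclidean $n$-space, $E_n^+$ its non-negative orthant, $\theta$ the origin, and $e^k$ the $k$-th unit vector. For vectors, $x>y$ means that $x-y\in E_n^+$ and $x\neq y$. Convex cones contain $\theta$ but need not be closed, and
$$Y^*=\{w \mid w\cdot y\geq 0\text{ for all }y\in Y\}.$$
Throughout, $X\subseteq E_m$ is convex, $f:X\to E_n$, $g:X\to E_p$, and $Y\subseteq E_p$ is a convex cone.

**DEFINITION 1:** The function $g$ is $Y$-CONCAVE if
$$g(\lambda x+(1-\lambda)x')-\lambda g(x)-(1-\lambda)g(x')\in Y$$
whenever $x,x'\in X$ and $0\leq\lambda\leq1$.

**DEFINITION 2:** A point $\bar x\in X$ is a SOLUTION of the problem $\pi=\langle f,g,X,Y\rangle$ if $g(\bar x)\in Y$, and no $x\in X$ has both $g(x)\in Y$ and $f(x)>f(\bar x)$.

**DEFINITION 3:** Put $\Phi_\pi(x,v,w)=v\cdot f(x)+w\cdot g(x)$. A point $\langle\bar x,\bar v,\bar w\rangle\in X\times E_n^+\times Y^*$ with $\langle\bar v,\bar w\rangle\neq\theta$ is a GENERALIZED SADDLE POINT (GSP) if
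$$\Phi_\pi(x,\bar v,\bar w)\leq\Phi_\pi(\bar x,\bar v,\bar w)\leq\Phi_\pi(\bar x,\bar v,w)\quad\text{for all }x\in X,\ w\in Y^*.\tag{1}$$
It is NON-DEGENERATE (a GNSP) if $\bar v\neq\theta$.

## II. THE PRINCIPAL THEOREM

We need one lemma.

**LEMMA 1:**

If:

1.) $C\subseteq E_N$ is convex, and $L$, $M$ are real linear functions on $E_N$,

2.) $M$ takes both positive and negative values on $C$,

3.) $L(c)\leq0$ for every $c\in C$ with $M(c)=0$;

then there is a real number $\tau$ such that $L-\tau M\leq 0$ on $C$.

**PROOF:**

Let $a,b\in C$ with $M(a)>0>M(b)$. The point
$$\frac{M(a)\,b-M(b)\,a}{M(a)-M(b)}$$
lies in $C$, and $M$ vanishes there. Hence $M(a)L(b)\leq M(b)L(a)$, that is,
$$L(a)/M(a)\leq L(b)/M(b).$$
The supremum $\tau$ of the ratios on the left is therefore finite, and is at most each ratio on the right. This gives $L\leq\tau M$ at the points of $C$ where $M\neq0$. Hypothesis 3 gives it at the others.

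Q.E.D.

**THEOREM 1 (MOORE):**¹

If:

1.) $\pi=\langle f,g,X,Y\rangle$, where:

- a.) $X$ is convex and $f$ is $E_n^+$-concave,
- b.) $Y=Y_1\times Y_2$, for convex cones $Y_1\subseteq E_q$ and $Y_2\subseteq E_r$,
- c.) $g=\langle g^{(1)},g^{(2)}\rangle$, where $g^{(1)}(x)=Gx+b$ with $\operatorname{rank}(G)=q$, and $g^{(2)}$ is $Y_2$-concave,

2.) $g$ satisfies CQ₁:

- i.) some $x^\dagger\in\operatorname{int}(X)$ has $g^{(1)}(x^\dagger)\in Y_1$,
- ii.) some $x^*\in X$ has $g^{(1)}(x^*)\in Y_1$ and $g^{(2)}(x^*)\in\operatorname{int}(Y_2)$,

3.) $\bar x$ is a solution of $\pi$;

then there exist $\bar v\in E_n^+\setminus\{\theta\}$ and $\bar w\in Y^*$ such that $\langle\bar x,\bar v,\bar w\rangle$ is a GNSP.

**PROOF:**

Let $N=n+r+q$. Listing the objective first and the affine constraint last, define
$$h(x)=\langle f(x)-f(\bar x),\ g^{(2)}(x),\ g^{(1)}(x)\rangle,\qquad Z=E_n^+\times Y_2\times Y_1,$$
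$$A=\{h(x)-z\mid x\in X,\ z\in Z\},\qquad A_k=\{a\in A\mid a_j=0\text{ for all }j>k\}.$$
Then $h$ is $Z$-concave, $h(\bar x)\in Z$, and $A_N=A$.

i.) *The sets $A_k$ are convex.* Take $a=h(x)-z$ and $a'=h(x')-z'$ in $A$, and $\lambda,\mu\geq0$ with $\lambda+\mu=1$. For $x''=\lambda x+\mu x'$ we have
$$h(x'')-(\lambda a+\mu a')=[h(x'')-\lambda h(x)-\mu h(x')]+\lambda z+\mu z'\in Z.$$
So $A$ is convex, and hence so is each $A_k$.

ii.) *On $A_k$, the coordinate $a_k$ takes a negative value if $k\leq n$, and takes both signs if $k>n$.* For $k\leq n$,
$$-e^k=h(\bar x)-(h(\bar x)+e^k)\in A_k.$$
By CQ₁, for all sufficiently small $t\in E_r$ and $d\in E_m$, the set $A$ contains the points
$$h(x^*)-\langle\theta,\ g^{(2)}(x^*)-t,\ g^{(1)}(x^*)\rangle=\langle\,\cdot\,,\ t,\ \theta\rangle,\tag{2}$$
$$h(x^\dagger+d)-\langle\theta,\ \theta,\ g^{(1)}(x^\dagger)\rangle=\langle\,\cdot\,,\ \cdot\,,\ Gd\rangle,\tag{3}$$
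where a dot marks a block whose value does not matter. We may take $t$ to be a small multiple, of either sign, of any unit vector of $E_r$. Since $\operatorname{rank}(G)=q$, we may do the same with $Gd$ in $E_q$. This proves the claim for $k>n$.

iii.) *Construction of the multipliers.* We have $a_1\leq0$ on $A_1$, since $h(x)=z+a_1e^1$ with $z\in Z$ and $a_1>0$ would give $g(x)\in Y$ and $f(x)>f(\bar x)$. Let $i$ be the largest index in $\{1,\dots,n\}$ such that $a_i\leq0$ on $A_i$. By this choice and (ii), $a_k$ takes both signs on $A_k$ for every $k>i$.

Put $L_i(a)=a_i$. Suppose that $i<k\leq N$, and that the linear function $L_{k-1}$ is non-positive on $A_{k-1}=\{a\in A_k\mid a_k=0\}$. Lemma 1, with $C=A_k$ and $M(a)=a_k$, gives $\tau_k$ such that
$$L_k(a):=L_{k-1}(a)-\tau_ka_k\leq0\quad\text{on }A_k.$$
On reaching $k=N$, write $L_N(a)=u\cdot a$. Then $u_i=1$, and
$$u\cdot h(x)\leq u\cdot z\quad\text{for all }x\in X,\ z\in Z.\tag{4}$$

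iv.) *The saddle point.* Partition $u=\langle\bar v,\bar w^2,\bar w^1\rangle$ in the same way as $h$, and put $\bar w=\langle\bar w^1,\bar w^2\rangle$. Note that $\bar v_i=1$.

Applying (4) to $\bar x$ and $h(\bar x)+z$ gives $u\cdot z\geq0$ for all $z\in Z$. Thus $\bar v\in E_n^+$ and $\bar w\in Y^*$. Applying (4) with $z=\theta$, and using $g(\bar x)\in Y$, gives
$$\Phi_\pi(x,\bar v,\bar w)\leq\bar v\cdot f(\bar x)\leq\Phi_\pi(\bar x,\bar v,w)\quad\text{for all }x\in X,\ w\in Y^*.$$
The choice $x=\bar x$, $w=\bar w$ shows that the middle term equals $\Phi_\pi(\bar x,\bar v,\bar w)$. This is (1).

Q.E.D.

## III. THE CONSTRAINT QUALIFICATION AND THE GEOMETRY OF THE PROOF

For $k>n$, passing from $A_{k-1}$ to $A_k$ allows one more coordinate of the constraint to be perturbed, and $-\tau_k$ is the price put on that coordinate. Points with $a_k>0$ bound this price from above, and points with $a_k<0$ bound it from below. Convexity makes the two families of bounds compatible. The constraint qualification makes both families non-empty, so that a finite price lies between them.

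This explains the order of the coordinates. While we price $g^{(2)}$, the affine constraint must still hold exactly, and $x^*$ satisfies it. When we come to price $g^{(1)}$, the constraint on $g^{(2)}$ has already been released, so nothing need be known about $g^{(2)}$ near $x^\dagger$.²

If no constraint qualification is assumed, the same construction may have to start later. It then yields Moore's Theorem 2.

**THEOREM 2 - COROLLARY:**

If:

1.) $X$ is convex, $f$ is $E_n^+$-concave, and $g$ is $Y$-concave,

2.) $\bar x$ is a solution of $\pi=\langle f,g,X,Y\rangle$;

then there is a GSP $\langle\bar x,\bar v,\bar w\rangle$.

**PROOF:**

Define $A$ and $A_k$ as before, from $h=\langle f-f(\bar x),g\rangle$ and $Z=E_n^+\times Y$. Let $i$ be the largest index in $\{1,\dots,n+p\}$ for which $a_i$ does not take both signs on $A_i$. Such an index exists, because $a_1\leq0$ on $A_1$. Choose $L_i(a)=\pm a_i$ so as to be non-positive on $A_i$. The induction in (iii) gives (4) with $u_i=\pm1$. Step (iv), with $u=\langle\bar v,\bar w\rangle$, then gives $\bar v\in E_n^+$, $\bar w\in Y^*$ and (1).

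Q.E.D.

In Slater's example, as given in [9], we have $X=E_1$, $Y=E_1^+$, $f(x)=1-x$ and $g(x)=-(x-1)^2$. Here $a_2\leq0$ on all of $A$. The construction starts at $i=2$ and returns the degenerate multiplier $\langle0,1\rangle$. Step (ii) says that under the hypotheses of Theorem 1 so late a start cannot occur.

We can now compare the two methods. Apply Theorem 1 with $n=1$, $r=0$, $g(x)=x-\bar x$ and $Y=\{\theta\}$. It then asserts that a concave function has a supergradient at each interior point $\bar x$ of its domain. A proof which quotes a support or separation theorem has therefore quoted the existence part of the result, and the proof of that theorem should be counted in its length.

In Section II this existence part consists of Lemma 1 and the induction in (iii). The following parts of the usual argument, as it appears in [9], are not needed:

1.) the separation theorem for non-closed sets, ordinarily proved by nearest points, a limit of unit normals, and a comparison of a convex set with its closure;

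2.) the second convex set, and the passage to its boundary;

3.) the open mapping lemma for $g^{(1)}$;

4.) the intermediate GSP, and the argument that $\bar v=\theta$ forces first $\bar w^2=\theta$ and then $\bar w^1=\theta$.

The constraint qualification is used only to write down the points (2) and (3). The only limiting operations in the whole proof are at most $n+q+r-1$ suprema of sets of real numbers.

## APPENDIX

**1.) THE RANK HYPOTHESIS CANNOT BE DROPPED IN GENERAL.**

The following example is of a kind familiar in conic duality. Let
$$X=E_1,\qquad f(x)=x,\qquad g^{(1)}(x)=\langle x,1,1\rangle,\qquad g^{(2)}(x)=1,$$
$$Y_1=\{y\in E_3\mid y_3\geq(y_1^2+y_2^2)^{1/2}\},\qquad Y_2=E_1^+.$$
The only feasible point is $\bar x=0$, which is therefore a solution. CQ₁ holds with $x^\dagger=x^*=0$. Every hypothesis of Theorem 1 is satisfied, except that $\operatorname{rank}(G)=1<3$.

Let $\langle0,\bar v,\bar w\rangle$ be a GSP. Since $\bar w\in Y^*$,
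$$\bar w_3\geq(\bar w_1^2+\bar w_2^2)^{1/2},\qquad\bar w_4\geq0.$$
The right-hand inequality of (1), at $w=\theta$, gives $\bar w_2+\bar w_3+\bar w_4\leq0$. Hence $\bar w_3\leq|\bar w_2|$, and so $\bar w_1=0$. The left-hand inequality now reads $\bar vx\leq0$ for all real $x$, whence $\bar v=0$. There is no GNSP at $\bar x$.

The rank condition in [9, Theorem 3] must therefore be read as a hypothesis. Deleting $g^{(2)}$ from the example shows that [9, Theorem 5], which is printed without it, also needs some such hypothesis.

**2.) A CASE IN WHICH IT CAN BE DROPPED.**

Theorem 1 holds for $G$ of any rank if $y^\dagger=g^{(1)}(x^\dagger)$ lies in the relative interior of $Y_1$. This is automatic when $Y_1$ is a subspace, and in particular for equality constraints.

**PROOF:**

The rank was used only in step (ii), for $k>n+r$. Fix such a $k$. If $a_k=0$ throughout $A_k$, then $A_k=A_{k-1}$, and we take $L_k=L_{k-1}$ in (iii).

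Otherwise choose $a\in A_k$ with $a_k\neq0$, and write its last block as $g^{(1)}(x)-y$, with $x\in X$ and $y\in Y_1$. For small $\varepsilon>0$,
$$x'=x^\dagger-\varepsilon(x-x^\dagger)\in X,\qquad y'=y^\dagger-\varepsilon(y-y^\dagger)\in Y_1,$$
and $g^{(1)}(x')-y'=-\varepsilon\,(g^{(1)}(x)-y)$. Thus $h(x')-\langle\theta,\theta,y'\rangle$ lies in $A_k$ and has $k$-th coordinate $-\varepsilon a_k$. Both signs occur, and Lemma 1 applies as before.

Q.E.D.

## FOOTNOTES

¹ Moore also lists the hypotheses $\operatorname{int}(X)\neq\emptyset$ and $\operatorname{int}(Y_2)\neq\emptyset$, which follow from CQ₁. Either block of constraints may be absent. If $q=0$, the proof does not use $x^\dagger$, so $X$ need not have an interior point. This gives Moore's Theorem 4, which he attributes to Hurwicz.

² The conclusion of step (ii) is also immediate from the standard condition $\theta\in\operatorname{int}(g(X)-Y)$ (cf. [10]). The proof therefore applies to any $Y$-concave $g$ which satisfies that condition.
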